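# Knowing the Design Is Not Enough: The Minimax Rate for One Coefficient in Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression, knowing the covariate distribution removes the condition $s\log p\lesssim\sqrt n$ for root-$n$ inference on a single coefficient. We show that this fails for logistic regression, and we determine the minimax rate for every known design with i.i.d. symmetric sub-Gaussian coordinates. For $s\le p^{0.49}$ and $s\log p\le n$, the rate is
$$n^{-1/2}+(s\log p)^{2/3}\,n^{-5/6}.$$
The only exceptions are designs whose coordinates take a single nonzero absolute value, where the rate is $n^{-1/2}+s\log p/n$. Beyond the root-$n$ regime, the first rate is polynomially faster than the guarantee of the debiased Lasso. Our upper and lower bounds match up to constants for all sparsity levels and all sizes of the target coefficient, provided that $\log p\le\sqrt n$. In particular, for non-exceptional designs a coefficient can be estimated at rate $n^{-1/6}$ with no sparsity at all. We also treat confidence intervals and dependent covariates.

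## 1 INTRODUCTION

High-dimensional logistic regression is often fitted to learn one number, such as the log odds ratio of a treatment given many other features. Debiased estimators recover this number at the parametric rate when the model is very sparse. In randomized experiments, and in problems with abundant unlabeled data, the covariate distribution is also available. For linear models this knowledge is enough to remove the extra sparsity requirement. We ask what it is worth when the response is binary.

**Problem Setting.** The learner observes $n$ i.i.d. pairs $(x,y)\in\mathbb R^p\times\{-1,1\}$ with $\mathbb P(y=1\mid x)=1/(1+e^{-\theta^\top x})$. Equivalently,
$$\mathbb E[y\mid x]=\phi(\theta^\top x),\qquad \phi(u):=\tanh(u/2).$$
The law of $x$ is known. The parameter belongs to $\Theta_s:=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le B\}$, and the goal is to estimate $\theta_1$.

**Related Works.** Debiased estimators have error of order $n^{-1/2}+s\log p/n$, up to logarithmic factors, in both linear and generalized linear models (Zhang and Zhang, 2014; van de Geer et al., 2014; Ning and Liu, 2017). When the design covariance is *unknown*, the second term is necessary for linear regression (Cai and Guo, 2017) and for binary regression (Cai et al., 2023). When it is *known*, the second term disappears in linear regression (Cai and Guo, 2017; Javanmard and Montanari, 2018; Xie and Huang, 2026). Recent inference procedures for sparse logistic models continue to assume $s\ll\sqrt n$ (Miles and Bhattacharya, 2026).

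Under Gaussian designs, the first moment $\mathbb E[yx]$ gives $\theta$ up to an unknown scale (Brillinger, 1982). Kong and Valiant (2018) estimate the signal strength from a quadratic functional. The closest work to ours is Chen et al. (2024), who use such moments to estimate individual coefficients at the root-$n$ rate when $p\asymp n$. For sparse logistic regression with known design, we are not aware of an earlier lower bound above $n^{-1/2}$.

**Main Contributions.** Many small coefficients, too weak to be detected, together act as noise inside the link. This noise shrinks the apparent value of every other coefficient. The difficulty of the problem is therefore governed by how well its variance can be learned. Let $\rho$ be the sparse detection rate in (1) below, which is of order $s\log p/n$ in the usual sparse regime.

- We propose the estimator `DeAtt`, with error
$$n^{-1/2}+\min\{|\theta_1|\rho,\ n^{-1/2}\theta_1^{-2}\}.$$
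The second entry of the minimum is absent for exceptional designs. It comes from reading the hidden variance off the *shape* of the regression function, and it does not depend on $s$ or $p$. (Section 3)
- We prove a **matching local minimax lower bound** for every design in our class. Root-$n$ estimation is possible over $\Theta_s$ if and only if $\rho\lesssim n^{-1/2}$. (Section 4)
- We determine the optimal length of confidence intervals and show that they cannot adapt to sparsity. We also extend the $|\theta_1|\rho$ bound, in the sparse regime, to known designs with dependent coordinates. (Section 5)

## 2 TECHNICAL PRELIMINARIES

**Assumptions.** Except in Section 5.2, we assume the following.

> **Assumption 1.** The coordinates of $x$ are i.i.d. from a known symmetric law $\nu$ with variance one, and $\mathbb Ee^{ux_1}\le e^{K^2u^2/2}$ for all $u\in\mathbb R$.

> **Assumption 2.** $n\ge6$, $2\le s\le p$ and $\log p\le\sqrt n$.

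We call $\nu$ *exceptional* if $|x_1|$ takes exactly one nonzero value, and *generic* otherwise. The Rademacher law is exceptional. The Gaussian and uniform laws are generic.

**Notation.** With $\bar s:=\min\{s,\lfloor\sqrt p\rfloor\}$, define
$$\rho:=\min\Big\{1,\ \frac{\bar s}{n}\log\Big(1+\frac p{\bar s^2}\Big)\Big\},\qquad
r(t):=n^{-1/2}+\begin{cases}\min\{t\rho,\ n^{-1/2}t^{-2}\},&\nu\text{ generic},\\ t\rho,&\nu\text{ exceptional}.\end{cases}\tag{1}$$
We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle f,h\rangle:=\mathbb E[f(x)h(x)]$ for functions. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(\nu,B)$ and on any subscripts. The statement $X=O_P(a)$ is uniform: for every $\alpha>0$ there is $C_\alpha$ such that $\mathbb P(|X|>C_\alpha a)\le\alpha$ for all admissible $n,p,s,\theta$.

**The Smoothed Link.** For $g\sim\mathcal N(0,1)$ and $\tau\in[0,B^2]$, let $\phi_\tau(u):=\mathbb E\phi(u+\sqrt\tau g)$. Since $\phi'=(1-\phi^2)/2$, we have
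$$\partial_\tau\phi_\tau=\tfrac12\phi_\tau'',\qquad ce^{-|u|}\le\phi_\tau'(u)\le\tfrac12,\qquad|\phi_\tau^{(j)}|\le C_j\phi_\tau'\quad(j\ge1).\tag{2}$$
For a unit vector $v$ and a positive weight $w$, Cauchy–Schwarz gives $1\le\mathbb E[(v^\top x)^2w]\,\mathbb E[(v^\top x)^2/w]$. Linear forms in $x$ are sub-Gaussian, so
$$\mathbb E[\phi_\tau'(\beta^\top x)\,xx^\top]\succeq c_RI\qquad\text{whenever }\|\beta\|\le R.\tag{3}$$
This remains true if an independent standard Gaussian coordinate is appended to $x$.

Finally, let $\mu:=\mathbb E[yx]$. Bessel's inequality gives $\|\mu\|\le1$. By independence and (3),
$$\mu_j=\theta_j\int_0^1\mathbb E\big[x_j^2\,\phi'(\theta_{-j}^\top x_{-j}+v\theta_jx_j)\big]dv,\qquad c|\theta_j|\le|\mu_j|\le\tfrac12|\theta_j|.\tag{4}$$

## 3 `DeAtt`: A DE-ATTENUATED MOMENT ESTIMATOR

### 3.1 Overview of `DeAtt`

Stage I selects a set $S$ of $O(\sqrt n)$ coordinates. The remaining part of $\theta^\top x$ is then nearly Gaussian, so
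$$\mathbb E[y\mid x_S]\approx\phi_{\tau_\star}(\theta_S^\top x_S),\qquad \tau_\star:=\|\theta_{S^c}\|^2.$$
Stage II estimates $\tau_\star$ and inverts the moment equations of this reduced model.

For $m\in\mathbb R^S$, let $\beta(m,\tau)$ solve $\mathbb E[x_S\,\phi_\tau(\beta^\top x_S)]=m$. Lemma A.1 shows that the solution exists and is unique on a known convex set $\mathcal M$. Define the fitted regression function and its *energy* by
$$F(m,\tau):=\phi_\tau\big(\beta(m,\tau)^\top x_S\big),\qquad
\mathcal E(m,\tau):=\|m\|^2+\tau\,\Big(\mathbb E\phi_\tau'\big(\beta(m,\tau)^\top x_S\big)\Big)^2 .$$
The energy is the value of $\|\mu\|^2$ predicted by the reduced model.

> **Algorithm 1: `DeAtt`**
>
> Split the data into three folds of size $N=\lfloor n/3\rfloor$. Let $\widehat{\mathbb E}_i$ denote the average over fold $i$.
>
> *Stage I: screening.*
> 1. Set $S:=\{1\}\cup\{j:|\widehat{\mathbb E}_1[yx_j]|\ge2An^{-1/4}\}$, where $A=A(\nu)\ge1$ is a large constant.
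>
> *Stage II: de-attenuation.*
>
> 2. Set $\bar m:=\widehat{\mathbb E}_2[yx_S]$ and $\hat m:=\widehat{\mathbb E}_3[yx_S]$. Return $0$ if either lies outside $\mathcal M$.
> 3. (*Shape.*) If $\nu$ is generic and $\sqrt n\,\rho\,\|\bar m\|^3\ge1$, put $h_\sigma:=\partial_\tau F(\bar m,\sigma)$. Let $\hat\tau\in[0,B^2]$ minimize
> $$T(\tau):=\sup_{\sigma\in[0,B^2]}\big|\widehat{\mathbb E}_3[y\,h_\sigma]-\langle F(\hat m,\tau),h_\sigma\rangle\big|.$$
> 4. (*Energy.*) Otherwise, let $\hat\tau\in[0,B^2]$ minimize $|\mathcal E(\hat m,\tau)-\widehat Q|$, where $\widehat Q$ is the estimator of $\|\mu\|^2$ in Lemma A.3.
> 5. Return $\hat\theta_1:=\beta_1(\hat m,\hat\tau)$.

> **Theorem 3.1 (Error Rate of `DeAtt`).** Under Assumptions 1 and 2, for every $\alpha\in(0,1)$ and every $\theta\in\Theta_s$,
> $$\mathbb P_\theta\big(|\hat\theta_1-\theta_1|>C_\alpha\,r(|\theta_1|)\big)\le\alpha.$$

### 3.2 Identifying the Hidden Variance from the Shape

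A Gaussian-smoothed logistic curve is not a rescaled logistic curve. This fact is known to give identifiability in errors-in-variables models (Küchenhoff, 1995). We need a sharp quantitative version that holds in every dimension and also covers discrete designs.

> **Proposition 3.2 (Cubic Separation).** Let $\nu$ be generic, and let $x$ have any number of i.i.d. coordinates with law $\nu$. For $\|\beta\|,\|\beta'\|\le R$ and $0\le\tau<\tau'\le B^2$,
> $$\big\|\phi_\tau(\beta^\top x)-\phi_{\tau'}(\beta'^\top x)\big\|_{L_2}\ge c_R\,(\tau'-\tau)\,\|\beta\|^3 .$$

The proposition fails for exceptional designs, because every odd function on $\{-a,0,a\}$ is linear.

### 3.3 Comparison with Prior Works

The table gives worst-case rates for $s\le p^{0.49}$ and $s\log p\ll n$. The second row is stated up to logarithmic factors.

| Model | Design | Minimax rate | Source |
|---|---|---|---|
| Linear | known | $n^{-1/2}$ | Cai and Guo (2017) |
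| Logistic | unknown | $n^{-1/2}+s\log p/n$ | Cai et al. (2023) |
| Logistic | known, exceptional | $n^{-1/2}+s\log p/n$ | **Corollary 4.2** |
| Logistic | known, generic | $n^{-1/2}+(s\log p)^{2/3}n^{-5/6}$ | **Corollary 4.2** |

For example, suppose $s\log p=n^{3/4}$. The optimal error is $n^{-1/2}$ in the linear model with known design. In the logistic model it is $n^{-1/3}$ with Gaussian covariates and $n^{-1/4}$ with Rademacher covariates.

### 3.4 Proof Sketch of Theorem 3.1

The screening threshold $n^{-1/4}$ makes two errors of order $n^{-1/2}$: the Gaussian approximation error $\sum_{j\notin S}\theta_j^4$ and the plug-in bias $|S|/n$. If $\tau_\star$ were known, the estimator would therefore attain the parametric rate. By symmetry, an error in $\hat\tau$ costs only $|\theta_1|\,|\hat\tau-\tau_\star|$. The energy step estimates $\tau_\star$ to accuracy $n^{-1/2}+\rho$. By Proposition 3.2, the shape step estimates it to accuracy $n^{-1/2}\|\bar m\|^{-3}$. Full proofs are in Appendices A and B.

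## 4 LOCAL MINIMAX LOWER BOUND

For $t\in[0,B/2]$, consider the parameters whose target coefficient is near $t$:
$$\Theta_s(t):=\{\theta\in\Theta_s:\ |\theta_1-t|\le t/2+n^{-1/2}\}.$$

> **Theorem 4.1 (Local Minimax Lower Bound).** Under Assumptions 1 and 2, for every $t\in[0,B/2]$,
> $$\inf_{\hat\theta_1}\ \sup_{\theta\in\Theta_s(t)}\mathbb P_\theta\big(|\hat\theta_1-\theta_1|\ge c\,r(t)\big)\ge\tfrac25 .$$
> The infimum includes estimators that know $\nu,s,B$ and $t$.

*Proof Sketch.* Add to $te_1$ a random sparse vector of squared norm $\tau\le c\rho$. It cannot be detected, as in sparse signal detection (Ingster et al., 2010). It nevertheless shrinks the apparent first coefficient by an amount of order $t\tau$. This is the classical attenuation caused by omitted covariates (Gail et al., 1984). After rescaling, the regression function differs from a logistic one by $O(\tau t^3)$, and not at all for exceptional designs. The full proof is in Appendix C. ∎

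**Local Optimality.** On $\Theta_s(t)$ we have $r(|\theta_1|)\lesssim r(t)$, so Theorems 3.1 and 4.1 match for every $t$. For generic designs with $n^{-1/2}\ll\rho$, intermediate coefficients are the hardest. Small coefficients are shrunk very little, while large ones expose the shape of the link.

> **Corollary 4.2 (Minimax Rate).** The minimax rate for $\theta_1$ over $\Theta_s$ is
> $$r^*:=\begin{cases}n^{-1/2}+\rho^{2/3}n^{-1/6},&\nu\text{ generic},\\ n^{-1/2}+\rho,&\nu\text{ exceptional}.\end{cases}$$

*Proof.* In the exceptional case, take $t=B/2$. In the generic case,
$$\min\{t\rho,\,n^{-1/2}t^{-2}\}\le(t\rho)^{2/3}(n^{-1/2}t^{-2})^{1/3}=\rho^{2/3}n^{-1/6}.$$
If $\rho\le n^{-1/2}$, this is at most $n^{-1/2}$. Otherwise it is attained up to a constant at $t=\frac B2(\sqrt n\rho)^{-1/3}$. ∎

**No Sparsity.** If $s=p\ge n^2$, then $\rho\asymp1$. The rate is $n^{-1/6}$ for generic designs, whereas no uniformly consistent estimator exists for exceptional ones.

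## 5 APPLICATIONS AND EXTENSIONS

### 5.1 Confidence Intervals

> **Corollary 5.1.** The interval $\hat\theta_1\pm C_\alpha r^*$ has coverage at least $1-\alpha$ over $\Theta_s$. Conversely, every interval with coverage at least $0.9$ over $\Theta_s$ has expected length at least $cr^*$ at some $\theta$ with $\|\theta\|_0\le1$.

The first claim follows from Theorem 3.1, and the second is proved in Appendix C. Thus an interval that is valid over $\Theta_s$ must pay for sparsity $s$ even when the truth is 1-sparse.

### 5.2 Known Designs with Dependent Coordinates

Write $x=(x_1,z)$, and let $\bar\theta$ be a pilot estimate independent of the sample. Define
$$\eta_t:=tx_1+\bar\theta_{-1}^\top z,\qquad h_t:=x_1-\frac{\mathbb E[x_1\phi'(\eta_t)\mid z]}{\mathbb E[\phi'(\eta_t)\mid z]},\qquad\widehat\Psi(t):=\widehat{\mathbb E}\big[h_t\,(y-\phi(\eta_t))\big].$$
This is the efficient score of the partially linear logistic model (Tchetgen Tchetgen et al., 2010; Tan, 2019), with conditional expectations computed under the known design. We bound its bias by a second-order Taylor remainder at the pilot, as Lee et al. (2026) do for a population-Hessian correction. We additionally use that this remainder has mean zero when $\theta_1=0$.

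> **Theorem 5.2.** Suppose that $\|\theta\|\le B$, that $\|v^\top x\|_{\psi_2}\le K\|v\|$ for all $v$, and that $\mathbb E\,\mathrm{Var}(x_1\mid z)\ge1/K$. There is $\delta_0\in(0,1]$ such that, if $\|\bar\theta-\theta\|\le\delta\le\delta_0$, any minimizer $\check\theta_1$ of $|\widehat\Psi|$ on $[\bar\theta_1-\delta_0,\bar\theta_1+\delta_0]$ satisfies
> $$\check\theta_1-\theta_1=O_P\big(n^{-1/2}+|\theta_1|\,\delta^2\big).$$
> Here $\delta_0$ and all constants depend only on $(K,B)$.

The proof is in Appendix D. For centered designs with covariance bounded below, the $\ell_1$-penalized likelihood estimator gives $\delta^2=O_P(s\log p/n)$ when $n\gg s\log p$ (Negahban et al., 2012). In the regime of the table, the Rademacher design is therefore least favorable among all such known designs.

Independence cannot simply be dropped from the lower bound. Take a standard Gaussian design and multiply $z$ by $\sqrt2$ times an independent Bernoulli$(1/2)$ variable. The design is still isotropic, but about half of the observations now follow a one-parameter model, which gives the root-$n$ rate.

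## 6 CONCLUSION

Knowing the design does not remove the sparsity barrier in logistic regression, although for generic designs it improves the rate beyond that barrier. We determined this rate up to constants for all i.i.d. symmetric sub-Gaussian designs. Our results do not cover the exact rate of an individual dependent design, other link functions, or the range $\log p>\sqrt n$.

## A PROOF OF THEOREM 3.1 – ERROR RATE OF `DeAtt`

### A.1 The Reduced Model

Since $1-|\phi|\ge\phi'$, every unit vector $v$ satisfies
$$\mathbb E|v^\top x|-v^\top\mu\ \ge\ \mathbb E\big[|v^\top x|\,\phi'(\theta^\top x)\big]\ \ge\ \frac1{\mathbb E[|v^\top x|^3/\phi'(\theta^\top x)]}\ \ge\ 2\epsilon$$
for a constant $\epsilon=\epsilon(\nu,B)>0$. Define
$$\mathcal M:=\{m\in\mathbb R^S:\ v^\top m\le\mathbb E|v^\top x_S|-\epsilon\|v\|\ \text{ for all }v\in\mathbb R^S\}.$$
This set is convex, lies in the unit ball, and is invariant under coordinate sign flips. It contains the balls of radius $\epsilon$ around $\mu_S$ and $0$.

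> **Lemma A.1.** On $\mathcal M\times[0,B^2]$ the following hold, with constants independent of $S$. Norms of $F$ are taken in $L_2$.
>
> (a) $\beta(m,\tau)$ exists and is unique, and $2\|m\|\le\|\beta(m,\tau)\|\le C$.
>
> (b) All derivatives of $\beta$, $F$ and $\mathcal E$ of order at most five are bounded by $C$.
>
> (c) $\|\partial_\tau F\|+\|\partial_\tau^2F\|\le C\|m\|^3$, $\ \|\partial_m\partial_\tau F\|\le C\|m\|^2$, and $|\partial_\tau\beta_1|\le C|m_1|$.
>
> (d) $|\mathcal E(m,\tau)-\mathcal E(m,\tau')|\ge c|\tau-\tau'|$.

*Proof.* (a) Let $\Lambda(u):=2\log\cosh(u/2)$, so that $\Lambda'=\phi$ and $|u|-2\le\Lambda(u)\le|u|$. The defining equation is the stationarity condition of the strictly convex function
$$\beta\mapsto\mathbb E\Lambda(\beta^\top x_S+\sqrt\tau g)-m^\top\beta.$$
This function is at least $\epsilon\|\beta\|-2$, and its value at zero is at most $B$. It therefore has a unique minimizer, of norm at most $(B+2)/\epsilon$. Bessel's inequality gives $\|m\|\le\|F\|\le\|\beta\|/2$.

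(b) Differentiating $\phi_\tau(\beta^\top x_S)$ $l$ times in $\tau$, and in $\beta$ along $v_1,\dots,v_j$, gives
$$2^{-l}\phi_\tau^{(j+2l)}(\beta^\top x_S)\prod_{i\le j}v_i^\top x_S .$$
Its $L_2$ norm is at most $C_{j,l}\prod_i\|v_i\|$. By Bessel's inequality, the same bounds hold for $(\beta,\tau)\mapsto\mathbb E[x_S\phi_\tau(\beta^\top x_S)]$. The $\beta$-Jacobian of this map has a bounded inverse by (3). The claim follows from implicit differentiation and the chain rule.

(c) The map $F$ is odd in $m$, and $\partial_mF(0,\tau)[v]=v^\top x_S$ does not depend on $\tau$. Hence $\partial_\tau F$ and $\partial^2_\tau F$ vanish at $m=0$, together with their first two $m$-derivatives. Taylor's theorem and (b) give the bounds on $F$. By symmetry of $\nu$, the function $\beta_1$ is odd in $m_1$. So $\partial_\tau\beta_1$ vanishes when $m_1=0$, and (b) gives the last bound.

(d) By Gaussian integration by parts,
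$$\mathbb E\big[(x_S,g)\,\phi(\beta^\top x_S+\sigma g)\big]=\big(\mathbb E[x_S\phi_{\sigma^2}(\beta^\top x_S)],\ \sigma a\big),\qquad a:=\mathbb E\phi'_{\sigma^2}(\beta^\top x_S)\ge c.$$
By (3), this map of $(\beta,\sigma)$ is strongly monotone on bounded sets. Evaluate it at $(\beta(m,\tau),\sqrt\tau)$ and at $(\beta(m,\tau'),\sqrt{\tau'})$. The first components both equal $m$, so
$$|a\sqrt\tau-a'\sqrt{\tau'}|\ge c\,|\sqrt\tau-\sqrt{\tau'}|.$$
Multiplying by $a\sqrt\tau+a'\sqrt{\tau'}\ge c(\sqrt\tau+\sqrt{\tau'})$ proves the claim. ∎

The output of Algorithm 1 is bounded by (a). We may therefore assume that $n$ exceeds any threshold depending on $(\alpha,\nu,B)$.

### A.2 Screening and Plug-In Errors

Each $yx_j$ is sub-Gaussian, because $|yx_j|=|x_j|$. For $A$ large, a union bound and $\log p\le\sqrt n$ give $\|\widehat{\mathbb E}_1[yx]-\mu\|_\infty\le An^{-1/4}$ with probability at least $1-2e^{-\sqrt n}$. Fix a first fold with this property. By (4) and $\|\mu\|\le1$,
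$$|S|\le1+\sqrt n,\qquad\max_{j\notin S}|\theta_j|\le Cn^{-1/4}.$$

The first three moments of $\nu$ match those of $g$. Replacing the coordinates outside $S$ by Gaussians one at a time gives, for $\psi\in\{\phi,\phi'\}$,
$$\sup_u\big|\mathbb E\psi(u+\theta_{S^c}^\top x_{S^c})-\mathbb E\psi(u+\sqrt{\tau_\star}g)\big|\le C\sum_{j\notin S}\theta_j^4\le Cn^{-1/2}.\tag{5}$$
Put $m_\star:=\mathbb E[x_S\phi_{\tau_\star}(\theta_S^\top x_S)]$. By (5) and Bessel's inequality, $\|m_\star-\mu_S\|\le Cn^{-1/2}$. Consequently $m_\star\in\mathcal M$, and
$$\beta(m_\star,\tau_\star)=\theta_S,\qquad\big|\mathbb E[y\mid x_S]-F(m_\star,\tau_\star)\big|\le Cn^{-1/2}.\tag{6}$$

For $j\notin S$, expand (4) in $\theta_j$ and use $\mathbb Ex_j=\mathbb Ex_j^3=0$. Together with (5), this gives
$$\mu_j=\theta_j\big(\mathbb E\phi'(\theta^\top x)+O(\theta_j^2)\big)=\theta_j\big(\mathbb E\phi'_{\tau_\star}(\theta_S^\top x_S)+O(n^{-1/2})\big).$$
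Summing squares yields
$$\big|\|\mu\|^2-\mathcal E(m_\star,\tau_\star)\big|\le Cn^{-1/2}.\tag{7}$$

The vectors $\bar m$ and $\hat m$ have mean $\mu_S$ and covariance at most $I/N$. They are thus within $O_P(n^{-1/4})$ of $\mu_S$, and they belong to $\mathcal M$ with probability $1-O(n^{-1/2})$.

> **Lemma A.2.** Let $\Phi:\mathcal M\to\mathbb R$ be determined by the first two folds, with first and second derivatives bounded by $L$. Then
> $$\mathbb E\big[|\Phi(\hat m)-\Phi(m_\star)|\,\mathbf 1\{\hat m\in\mathcal M\}\ \big|\ \text{folds 1, 2}\big]\le CLn^{-1/2}.$$

*Proof.* Expand $\Phi$ at $\mu_S$. The linear term has mean zero and variance at most $L^2/N$. The remainder has expected size at most $L|S|/N$. Finally, $|\Phi(\mu_S)-\Phi(m_\star)|\le CLn^{-1/2}$. ∎

### A.3 The Energy Step

The next estimator adapts the thresholding construction of Collier et al. (2017).

> **Lemma A.3.** There is a statistic $\widehat Q$ of the third fold with
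> $$\widehat Q-\|\mu\|^2=O_P\Big(n^{-1/2}+\frac{\bar s}n\log\big(1+p/\bar s^2\big)\Big).$$

*Proof.* If $s>\sqrt p$, take $\widehat Q:=\frac1{N(N-1)}\sum_{i\ne l}y^{(i)}y^{(l)}x^{(i)\top}x^{(l)}$. This U-statistic is unbiased. Since $yx$ has second moment matrix $I$, its variance is at most $4/N+2p/(N(N-1))$.

If $s\le\sqrt p$, put $Z:=\sqrt N\,\widehat{\mathbb E}_3[yx]$ and $\gamma:=2K^2\log(1+p/s^2)$. Let $\zeta$ be the sum of $N$ independent draws from $\nu$, divided by $\sqrt N$. Define
$$\widehat Q:=\frac1N\sum_{j=1}^p\Big[(Z_j^2-\gamma)_+-\mathbb E(\zeta^2-\gamma)_+\Big].$$
Let $J$ be the support of $\theta$, which is also the support of $\mu$ by (4).

By symmetry of $\nu$, the $Z_j$ with $j\notin J$ are independent copies of $\zeta$. Their terms in the sum are centered, with total variance at most
$$p\,\mathbb E(\zeta^2-\gamma)_+^2\le16K^4p\,e^{-\gamma/(2K^2)}\le Cs^2.$$
The terms with $j\in J$ add up to $\|Z_J\|^2$, with an error of at most $s(\gamma+1)$. Since $\mathrm{Cov}(Z)\preceq I$, we also have $\mathbb E\big|\|Z_J\|^2/N-\|\mu\|^2\big|\le2N^{-1/2}+s/N$. ∎

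Suppose the energy step is used. Lemma A.1(d) and the minimizing property of $\hat\tau$ give
$$c|\hat\tau-\tau_\star|\le2|\mathcal E(\hat m,\tau_\star)-\widehat Q|.$$
Combining (7), Lemmas A.2 and A.3, and the trivial bound $|\hat\tau-\tau_\star|\le B^2$, we obtain
$$\hat\tau-\tau_\star=O_P(n^{-1/2}+\rho).\tag{8}$$

### A.4 The Shape Step

Suppose the shape step is used, so that $\|\bar m\|\ge n^{-1/6}$. Condition on the first two folds and define the linear functional
$$\Xi(h):=\big(\widehat{\mathbb E}_3[yh]-\langle F(\hat m,\tau_\star),h\rangle\big)\mathbf 1\{\hat m\in\mathcal M\}.$$
For a fixed function $h$ of $x_S$, (6) and Lemma A.2 give $\mathbb E|\Xi(h)|\le Cn^{-1/2}\|h\|_{L_2}$. When $\hat m\in\mathcal M$,
$$T(\tau_\star)\le|\Xi(h_0)|+\int_0^{B^2}|\Xi(\partial_\sigma h_\sigma)|\,d\sigma.$$
By Lemma A.1(c), it follows that $T(\tau_\star)=O_P(n^{-1/2})\,\|\bar m\|^3$.

Since $T(\hat\tau)\le T(\tau_\star)$, we have $|\langle F(\hat m,\hat\tau)-F(\hat m,\tau_\star),h_\sigma\rangle|\le2T(\tau_\star)$ for every $\sigma$. Assume $\hat\tau\ne\tau_\star$ and put
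$$D(m):=\frac{F(m,\hat\tau)-F(m,\tau_\star)}{\hat\tau-\tau_\star}.$$
The average of $h_\sigma$ over $\sigma$ between $\tau_\star$ and $\hat\tau$ is $D(\bar m)$. Hence
$$|\hat\tau-\tau_\star|\ |\langle D(\hat m),D(\bar m)\rangle|\le2T(\tau_\star).$$

Proposition 3.2 and Lemma A.1(a) give $\|D(\bar m)\|\ge c\|\bar m\|^3$. Lemma A.1(c) gives
$$\|D(\hat m)-D(\bar m)\|\le C(\|\bar m\|+\|\hat m\|)^2\,\|\hat m-\bar m\|.$$
Since $\|\hat m-\bar m\|/\|\bar m\|=O_P(n^{-1/12})$ on this branch, the right side is at most $\|D(\bar m)\|/2$ outside an event of vanishing probability. Then $\langle D(\hat m),D(\bar m)\rangle\ge c\|\bar m\|^6$, and
$$\hat\tau-\tau_\star=O_P(n^{-1/2})\,\|\bar m\|^{-3}.\tag{9}$$

### A.5 Completing the Proof

By (6), Lemma A.2 and Lemma A.1(c),
$$|\hat\theta_1-\theta_1|\le|\beta_1(\hat m,\tau_\star)-\beta_1(m_\star,\tau_\star)|+C|\hat m_1|\,|\hat\tau-\tau_\star|\le O_P(n^{-1/2})+C|\theta_1|\,|\hat\tau-\tau_\star|.$$
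Here we used $\hat m_1=\mu_1+O_P(n^{-1/2})$ and (4). For exceptional $\nu$, (8) finishes the proof.

For generic $\nu$, the branching rule together with (8) and (9) gives
$$|\hat\tau-\tau_\star|=O_P(1)\,\big(n^{-1/2}+\min\{\rho,\ n^{-1/2}\|\bar m\|^{-3}\}\big).$$
If $|\theta_1|\ge n^{-1/6}$, then $\|\bar m\|\ge|\bar m_1|\ge c|\theta_1|$ with probability tending to one uniformly. If $|\theta_1|<n^{-1/6}$, then $\rho\le1\le n^{-1/2}|\theta_1|^{-3}$. In both cases the minimum is $O_P(\min\{\rho,n^{-1/2}|\theta_1|^{-3}\})$, as required. ∎

## B PROOF OF PROPOSITION 3.2 – CUBIC SEPARATION

Constants in this appendix may also depend on $R$. We show that $\phi_{\tau'}^{-1}\circ\phi_\tau$ is quantitatively concave on $[0,\infty)$, and then detect this concavity with a cubic polynomial.

### B.1 Concavity Is Preserved by Smoothing

Let $\ell_\sigma:=\log\phi_\sigma'$ and $q_\sigma:=\ell_\sigma'''$. By (2), each derivative of $\ell_\sigma$ of positive order is bounded, uniformly in $\sigma\in[0,B^2]$. The next lemma uses the maximum principle in the manner of proofs of GHS-type inequalities (Ellis et al., 1976).

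> **Lemma B.1.** For $u\ge0$ and $\sigma\in[0,B^2]$, we have $q_\sigma(u)\ge c\,\phi(u)\phi'(u)$.

*Proof.* The heat equation gives $\partial_\sigma\ell=\frac12(\ell''+\ell'^2)$. Differentiating three times,
$$\partial_\sigma q=\mathcal Lq,\qquad \mathcal Lf:=\tfrac12f''+\ell_\sigma'f'+3\ell_\sigma''f .$$
Direct computation gives
$$q_0=\phi\phi',\qquad q_0'=\tfrac12\phi'(1-3\phi^2),\qquad q_0''=-(2-3\phi^2)\,q_0.$$
The function $\ell_\sigma'$ is odd, bounded and Lipschitz, so $|\ell'_\sigma|\le C\phi$ on $[0,\infty)$. Hence $\mathcal Lq_0\ge-C_1q_0$ there.

It follows that $w:=q_\sigma-e^{-C_1\sigma}q_0$ satisfies $\partial_\sigma w\ge\mathcal Lw$. It is bounded, and it vanishes when $\sigma=0$ or $u=0$. For $C_2$ large and any $\varepsilon>0$, the function $w+\varepsilon e^{C_2\sigma}(1+u)$ satisfies the same inequality strictly. This function is positive at $\sigma=0$, at $u=0$, and for large $u$. At a first zero, its $\sigma$-derivative would be nonpositive and its image under $\mathcal L$ nonnegative, which is impossible. Letting $\varepsilon\to0$ gives $w\ge0$. ∎

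For $\sigma\in[\tau,\tau']$, let $G_\sigma:=\phi_\sigma^{-1}\circ\phi_\tau$, which is odd. Then $G_\tau$ is the identity and $\partial_\sigma G_\sigma=-\frac12\ell_\sigma'(G_\sigma)$. Therefore
$$G_\sigma'=\exp\Big(-\frac12\int_\tau^\sigma\ell_v''(G_v)\,dv\Big)\in[c,C],\qquad
G_{\tau'}''=-\frac12\,G_{\tau'}'\int_\tau^{\tau'}q_\sigma(G_\sigma)\,G_\sigma'\,d\sigma.$$
Define $\Gamma(u):=(G_{\tau'}(u)-u)/(\tau'-\tau)$. It is an average of the functions $-\frac12\ell'_\sigma\circ G_\sigma$, so its first four derivatives are bounded by $C$. By Lemma B.1, for every $L>0$ we have $\Gamma''(u)\le-c_Lu$ on $[0,L]$. Thus $f=\Gamma'$ is even and satisfies
$$f(v)-f(u)\ \ge\ c_L\,(u^2-v^2)\,\mathbf 1\{|u|\le L\}\qquad\text{for all }|v|\le|u|\text{ and }L>0.\tag{10}$$

### B.2 A Cubic Test Function

> **Lemma B.2.** Let $U:=\beta^\top x$. There is a function $h$, orthogonal to all linear functions of $x$, such that $\|h\|_{L_4}\le C$ and $\mathbb E[h\,\Gamma(U)]\le-c\|\beta\|^3$.

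*Proof.* Assume $\beta\ne0$ and, after flipping signs, $\beta_j\ge0$ for all $j$. Let $W_j:=U-\beta_jx_j$ and $\kappa:=\mathbb Ex_1^4$. Since $\nu$ is generic, $\kappa>1$. We will use the identity
$$\mathrm{Cov}(X,Y)=\tfrac12\mathbb E[(X-X')(Y-Y')],\tag{11}$$
where $(X',Y')$ is an independent copy of $(X,Y)$. Let $\eta\in(0,1/2]$ be a constant, fixed in Case 1.

*Case 1: $\|\beta_{-j}\|\le\eta\|\beta\|$ for some $j$.* Then $\beta_j\ge\|\beta\|/2$. Take $h:=x_j^3-\kappa x_j$. It is orthogonal to all linear functions, and also to $1$ and $x_j^2$.

Put $\mathcal J(w):=\mathbb E[h\,\Gamma(w+\beta_jx_j)]$. Expanding $\Gamma'$ to second order around $w$ gives $|\mathcal J'(w)|\le C\beta_j^3$. Under the probability measure $\tilde\nu(d\xi):=\xi^2\nu(d\xi)$,
$$\mathcal J(0)=\beta_j\int_0^1\mathrm{Cov}_{\tilde\nu}\big(\xi^2,\ \Gamma'(v\beta_j\xi)\big)\,dv\ \le\ -c\beta_j^3 .$$
The inequality follows from (10) and (11) with $L$ large, because genericity means exactly that $\xi^2$ is nonconstant under $\tilde\nu$. Since $\mathbb E|W_j|\le\eta R$,
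$$\mathbb E[h\Gamma(U)]=\mathbb E\mathcal J(W_j)\le-(c-C\eta R)\beta_j^3.$$
We fix $\eta$ so that the factor in parentheses is at least $c/2$.

*Case 2: $\|\beta_{-j}\|>\eta\|\beta\|$ for all $j$.* Put $\tilde h:=\sum_j\beta_jx_j(W_j^2-\mathbb EW_j^2)$. Each summand is orthogonal to all linear functions. The expansion
$$\tilde h=U^3-\|\beta\|^2U-2U\sum_j\beta_j^2x_j^2+\sum_j\beta_j^3(x_j^3+x_j)$$
shows that $\|\tilde h\|_{L_4}\le C\|\beta\|^3$.

For $\beta_j>0$, define the even function $\Gamma_j(w):=\mathbb E[x_j\Gamma(w+\beta_jx_j)]/\beta_j$. Then
$$\mathbb E[\tilde h\,\Gamma(U)]=\sum_{j:\beta_j>0}\beta_j^2\,\mathrm{Cov}\big(W_j^2,\Gamma_j(W_j)\big).$$
For $0\le w\le L$, symmetry of $\nu$ and (10), applied with a larger cutoff, give
$$\Gamma_j'(w)=\frac1{2\beta_j}\mathbb E\Big[|x_j|\big(\Gamma'(w+\beta_j|x_j|)-\Gamma'(w-\beta_j|x_j|)\big)\Big]\le-c_Lw .$$
So $\Gamma_j$ also satisfies (10). By (11),
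$$-\mathrm{Cov}\big(W_j^2,\Gamma_j(W_j)\big)\ge c_L\,\mathbb E\big[(W_j^2-W_j'^2)^2\,\mathbf 1\{|W_j|,|W_j'|\le L\}\big].$$
Without the indicator, the expectation equals
$$2\,\mathrm{Var}(W_j^2)=4\|\beta_{-j}\|^4+2(\kappa-3)\sum_{i\ne j}\beta_i^4\ \ge\ 2\min\{2,\kappa-1\}\,\|\beta_{-j}\|^4.$$
By Cauchy–Schwarz and Chebyshev's inequality, the indicator removes at most $C\|\beta_{-j}\|^4R/L$. Taking $L$ large gives $\mathbb E[\tilde h\Gamma(U)]\le-c\eta^4\|\beta\|^6$. Set $h:=\tilde h/\|\beta\|^3$. ∎

### B.3 Completing the Proof

Let $V:=\beta'^\top x$. Since $h$ is orthogonal to both $U$ and $V$,
$$\big|\mathbb E[h\,(G_{\tau'}(U)-V)]\big|=(\tau'-\tau)\,\big|\mathbb E[h\,\Gamma(U)]\big|\ge c(\tau'-\tau)\|\beta\|^3.$$
We have $\phi_{\tau'}(G_{\tau'}(U))=\phi_\tau(U)$, so the mean value theorem and (2) give
$$|G_{\tau'}(U)-V|\le Ce^{C|U|+|V|}\,|\phi_\tau(U)-\phi_{\tau'}(V)|.$$
Both $h$ and $e^{C|U|+|V|}$ are bounded in $L_4$. Hölder's inequality finishes the proof. ∎

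## C PROOF OF THEOREM 4.1 – LOCAL MINIMAX LOWER BOUND

Let $P_f$ denote the law of $(x,y)$ when $\mathbb E[y\mid x]=f(x)$. A direct computation gives
$$\mathbb E_{P_{f_0}}\Big[\frac{dP_f}{dP_{f_0}}\frac{dP_{\tilde f}}{dP_{f_0}}\Big]=1+\mathbb E\,\frac{(f-f_0)(\tilde f-f_0)}{1-f_0^2}.\tag{12}$$
We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

For each of the two terms of $r(t)$, we construct a 1-sparse parameter and a prior, both within $\Theta_s(t)$. Their first coordinates differ by a constant multiple of that term, and their data laws are within total variation $1/5$. Le Cam's argument then shows that any estimator errs by half this difference with probability at least $2/5$ at some parameter. Choosing the larger term proves the theorem.

For the term $n^{-1/2}$, use $te_1$ and $(t+cn^{-1/2})e_1$. By (12), their one-sample $\chi^2$-divergence is at most $Cc^2/n$, which suffices for small $c$.

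For the second term, assume $t>0$. For a small constant $c_1$, put
$$\tau:=\begin{cases}c_1\min\{\rho,\ n^{-1/2}t^{-3}\},&\nu\text{ generic},\\ c_1\rho,&\nu\text{ exceptional}.\end{cases}$$
Let $k:=\lceil\bar s/2\rceil\le s-1$. Draw a uniformly random $k$-subset $I$ of $\{2,\dots,p\}$, and set
$$\theta^I:=te_1+\sqrt{\tau/k}\sum_{j\in I}e_j\in\Theta_s(t).$$
The law of $W:=\sqrt{\tau/k}\sum_{j\in I}x_j$ does not depend on $I$. Define $H(u):=\mathbb E\phi(u+W)$, and let $Q$ be the law with regression function $H(tx_1)$.

### C.1 The Small Coefficients Cannot Be Detected

Write $f_I:=\phi(x^\top\theta^I)$. Given $x_1$ and $x_{I\cap I'}$, the variables $f_I$ and $f_{I'}$ are independent and have the same mean. That mean is a $\frac12$-Lipschitz function of $\sqrt{\tau/k}\sum_{j\in I\cap I'}x_j$. Hence
$$0\le\mathrm{Cov}(f_I,f_{I'}\mid x_1)\le\frac{\tau|I\cap I'|}{4k}.$$
Jensen's inequality gives $\mathbb E(1-H(tx_1)^2)^{-1}\le\mathbb E(1-f_I^2)^{-1}\le C$.

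Let $\bar P:=\mathbb E_IP_{f_I}^{\otimes n}$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). So (12) yields
$$1+\chi^2(\bar P\,\|\,Q^{\otimes n})\le\mathbb E_{I,I'}\exp\Big(\frac{Cn\tau}{k}|I\cap I'|\Big)\le\exp\Big(\frac{k^2}{p-1}\big(e^{Cn\tau/k}-1\big)\Big).$$
By concavity of the logarithm,
$$k\log\Big(1+\frac{p-1}{30k^2}\Big)\ge\frac{\bar s}{120}\log\Big(1+\frac p{\bar s^2}\Big)\ge\frac{n\rho}{120}.$$
For small $c_1$, we therefore have $\chi^2(\bar P\,\|\,Q^{\otimes n})\le e^{1/30}-1\le1/25$. Thus $\mathrm{TV}(\bar P,Q^{\otimes n})\le1/10$.

### C.2 The Marginal Law Is Nearly Logistic

We have $u^2/4-Cu^4\le\phi(u)^2\le u^2/4$ and $\mathbb EW^4\le C\tau^2$. For small $c_1$, this gives $\tau/5\le\mathbb E\phi(W)^2\le\tau/4$.

*Generic $\nu$.* Put $\lambda:=1-\mathbb E\phi(W)^2$ and $t':=\lambda t$. The function $\Delta(u):=H(u)-\phi(\lambda u)$ is odd, and $\Delta'(0)=0$ because $\phi'=(1-\phi^2)/2$. Moreover,
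$$|\Delta'''(u)|\le|\mathbb E\phi'''(u+W)-\phi'''(u)|+|\phi'''(u)-\lambda^3\phi'''(\lambda u)|\le C\tau.$$
The first term is bounded using $\mathbb EW=0$ and the boundedness of $\phi^{(5)}$. The second uses the boundedness of $\phi'''$ and $u\phi^{(4)}(u)$. Hence $|\Delta(u)|\le C\tau|u|^3$.

Let $P_0$ be the logistic law with parameter $t'e_1$. By (12),
$$\chi^2(Q\,\|\,P_0)\le C\tau^2t^6\le Cc_1^2/n.$$
For small $c_1$, it follows that $\mathrm{TV}(Q^{\otimes n},P_0^{\otimes n})\le1/10$.

*Exceptional $\nu$.* Let $|x_1|\in\{0,a\}$, and define $t'$ by $\phi(at')=H(at)$. By oddness, $Q$ equals the logistic law $P_0$ with parameter $t'e_1$. The addition formula for $\tanh$ and the symmetry of $W$ give
$$\phi(u)-H(u)=\phi(u)\big(1-\phi(u)^2\big)\ \mathbb E\,\frac{\phi(W)^2}{1-\phi(u)^2\phi(W)^2}.$$
At $u=at\le aB/2$, the right side is of order $t\tau$. Since $H(at)\ge0$, we have $t'\in[0,t]$, and $\phi'\asymp1$ on $[0,at]$.

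In both cases,
$$ct\tau\le t-t'\le Ct\tau\le t/2,\qquad\mathrm{TV}(\bar P,P_0^{\otimes n})\le1/5.$$
Since $t\tau$ is $c_1$ times the second term of $r(t)$, this proves Theorem 4.1. ∎

### C.3 Proof of the Lower Bound in Corollary 5.1

Choose $t$ with $r(t)\asymp r^*$, and take the construction above for the larger term of $r(t)$. Under its 1-sparse parameter, a valid interval contains the true first coordinate with probability at least $0.9$. It contains the first coordinate of the alternative with probability at least $0.9-0.2$. It therefore contains both, and has length at least $cr^*$, with probability at least $0.6$. ∎

## D PROOF OF THEOREM 5.2 – DEPENDENT COORDINATES

Condition on $\bar\theta$ and consider $|t|\le B+2$. The ratio $\phi'(\eta_t)/\phi'(\eta_0)$ lies between $e^{-|tx_1|}$ and $e^{|tx_1|}$, and $\eta_0$ is a function of $z$. By conditional Jensen's inequality, for every $j\geq 0$,
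$$\frac{\mathbb E[|x_1|^j\phi'(\eta_t)\mid z]}{\mathbb E[\phi'(\eta_t)\mid z]}\le\mathbb E\big[|x_1|^je^{|tx_1|}\mid z\big]\ \mathbb E\big[e^{|tx_1|}\mid z\big].$$
Together with (2), this shows that $h_t$ and its first two $t$-derivatives have bounded moments of every fixed order.

**Monotonicity.** Let $\Psi:=\mathbb E\widehat\Psi$. Since $\mathbb E[h_t\phi'(\eta_t)\mid z]=0$,
$$\Psi'(t)=-\mathbb E[h_t^2\phi'(\eta_t)]+\mathbb E\big[\partial_th_t\,(\phi(\theta^\top x)-\phi(\eta_t))\big].$$
We have $\mathbb Eh_t^2\ge\mathbb E\,\mathrm{Var}(x_1\mid z)\ge1/K$. By Cauchy–Schwarz,
$$\mathbb E[h_t^2\phi'(\eta_t)]\ge\frac{(\mathbb Eh_t^2)^2}{\mathbb E[h_t^2/\phi'(\eta_t)]}\ge c.$$
On the search interval, the second term of $\Psi'$ is at most $C\delta_0$ in absolute value. So $\Psi'\le-c/2$ there when $\delta_0$ is small.

Bounding a supremum by the value at one point plus the integral of the derivative gives $\sup_t|\widehat\Psi'(t)-\Psi'(t)|=O_P(n^{-1/2})$. The search interval contains $\theta_1$. Hence, with probability tending to one uniformly,
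$$|\check\theta_1-\theta_1|\le C|\widehat\Psi(\theta_1)|\le C|\Psi(\theta_1)|+O_P(n^{-1/2}).$$
Small values of $n$ are covered by the bound $|\check\theta_1-\theta_1|\le2\delta_0$.

**Bias.** Put $D:=(\theta-\bar\theta)_{-1}^\top z$ and
$$\mathcal R(t):=\mathbb E\big[h_t\,\{\phi(\eta_t+D)-\phi(\eta_t)-D\phi'(\eta_t)\}\big].$$
Since $\mathbb E[h_t\phi'(\eta_t)\mid z]=0$, we have $\Psi(\theta_1)=\mathcal R(\theta_1)$. At $t=0$, the expression in braces depends only on $z$, and $\mathbb E[h_0\mid z]=0$. Thus $\mathcal R(0)=0$. Finally, Taylor's theorem and Cauchy–Schwarz give
$$|\mathcal R'(t)|\le C\,\mathbb E\big[(|\partial_th_t|+|h_tx_1|)\,D^2\big]\le C\delta^2 .$$
Therefore $|\Psi(\theta_1)|\le C|\theta_1|\delta^2$. ∎
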